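# Play the Hand You Are Dealt: On Instance-Optimal Schedules for Listwise Reranking

Claude

*Autonomous unpublished manuscript*

## Abstract

A listwise reranker orders $w$ passages per call, and a schedule chooses the calls of each round. Dealing candidates round-robin is known to be the best split of a single round under one retriever model. This leaves open which schedule is fastest overall, and whether the answer depends on the retriever. We show that, up to a constant factor, it does not. Call a retriever *monotone* if exchanging two passages so that they agree with its order never makes a ranking less likely. For $N$ candidates, a consistent ranker and $w\ge\log_2N$, we give one deterministic schedule, DealProbe, that always returns the exact top $k$. Its expected latency is within an absolute constant factor of that of every exact schedule, even a randomized one designed for the retriever. This holds for every monotone retriever, every $k$ and every limit on concurrent calls. DealProbe also keeps pace with schedules that skip candidates and may err. The proof gives an explicit formula for the optimal latency in terms of the retriever's misses.

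## 1 Introduction

Listwise rerankers see only a window of the retrieved candidates at a time, so their latency depends on how their calls are scheduled. The sliding window [23] makes its calls one after another. BlitzRank [2] certifies the top $k$ with few calls, and defers a formal treatment of parallel rounds.

Clavié et al. [10] bring the retriever into the analysis. They prove that if the true top $k$ is uniform within some depth of the retrieved list, then dealing by retriever rank loses the fewest top passages among splits with equal quotas. Their result compares splits within one kind of schedule, for one family of retrievers. A system designer faces a wider choice. Groups can overlap, calls can use pivots, and the whole schedule can be fitted to the retriever's measured errors. How fast is the best schedule for a given retriever, and how much does fitting gain?

Earlier theory treats rounds and prior information mostly apart. Worst-case round complexity has been studied for sorting [4], for the sorted top $k$ [8] and for calls on many items [15]. Sorting with predictions [5] is optimal for given error measures, but makes one comparison at a time. Parallel sorts of presorted files [9, 19] adapt their total work, but take at least logarithmic time. Closest in its assumption is the work of Zhang et al. [24]. They give a prior-free optimal sequential policy for inspecting monotone binary labels, and bound what batching loses. We know of no earlier schedule whose number of rounds is optimal for each prior in such a class. This kind of guarantee is usually called instance optimality [1].

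### 1.1 Contribution

First, we determine the optimal latency for every monotone retriever, up to a constant factor. It has three parts: reading the candidates, collecting enough information, and resolving badly ordered stretches of the list. The third part can dominate even when the information would fit in one round.

Second, we give a single schedule that attains this latency with no knowledge of the retriever and no random seed. Dealing is what replaces the seed. Under every monotone retriever, a dealt hand estimates quantiles as a random sample would.

Third, the guarantee extends to competitors that read only part of the list and sometimes fail. As a special case, we also obtain the worst-case trade-off between rounds and concurrent calls for listwise top-$k$ ranking.

Several tools are borrowed. Bounding a probability by counting the outcomes that are at least as likely goes back to Elias [11]. Our count of the outcomes of a round adapts the degree bound on acyclic orientations [20]. The schedule uses columnsort [18], sample sort and sample selection [13, 14, 22], and pivots at dyadic scales as in spot-checkers [12]. The new ingredients are a lower bound that isolates a small, hard set of candidates (§3) and a way to locate the disorder in a constant number of steps (§4).

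## 2 Retrievers and Latency

**Setting.** The candidates are $1,\dots,N$ in retriever order, with $N\ge2$. As in [10], the ranker is consistent. A permutation $\pi$ gives candidate $i$ the *place* $\pi(i)$, with place 1 the best, and a call returns the order of at most $w\ge2$ candidates. A round holds at most $p$ calls, so it reads at most
$$P=pw$$
passages. Latency is the number of rounds. At $p=1$ it is the number of calls.

Schedules may be adaptive and randomized, and their own computation is free. An answer is *correct* if it lists the best $k$ candidates in order. A schedule is *exact* if it halts with a correct answer on every ranking.

**Monotone retrievers.** We identify a retriever with the law of $\pi$. An *inversion* is a pair $i<j$ with $\pi(i)>\pi(j)$, and *undoing* it exchanges the two places. The law is **monotone** if undoing an inversion never lowers the probability of a ranking. This is the classical condition of Hollander, Proschan and Sethuraman [17].

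The condition holds for the uniform law, Mallows models, Plackett–Luce models with nonincreasing weights, and their mixtures. It also holds for the depth model of [10], completed with uniform orders inside and outside the top $k$.

For a set $A$, the *pattern* $\pi_A$ is the relative ranking of its members, renumbered $1,\dots,|A|$ in retriever order.

**Lemma 1.** *Let $E$ be an event that is unchanged when the members of $A$ permute their places. Under a monotone retriever, the law of $\pi_A$ given $E$ is monotone.*

*Proof.* Undoing an inversion inside $A$ is a bijection from the rankings in $E$ with the old pattern to those with the new one, and it lowers no probability. ∎

**Misses.** For a permutation $\sigma$ of $n$ candidates and a *boundary* $x\in\{0,\dots,n\}$, let
$$h(x)=\#\{i>x:\sigma(i)\le x\}=\#\{i\le x:\sigma(i)>x\}.$$
This is the number of the best $x$ that the first $x$ miss. Clearly $h(x)\le n-x$ and $h(x+1)\le h(x)+1$. We will also use the following fact.

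> (∗) If at least $\lambda$ candidates up to $x$ are all worse than at least $\lambda$ candidates after $x$, then $h(x)\ge\lambda$.

Indeed, either all of the former have places above $x$, or all of the latter have places at most $x$.

Let $T$ be the set of the best $k$ candidates, and let $R=\max T$ be its depth. Let $h$ count the misses of $\pi_T$, and put $U(\lambda)=\#\{x:h(x)\ge\lambda\}$. Define
$$I=\frac1P\sum_x\log_w\bigl(1+h(x)\bigr),\qquad J=\max_{\lambda\ge1:\ U(\lambda)>0}\ \frac{\log\lambda}{\log\bigl(w+P/U(\lambda)\bigr)},$$
with $J=0$ if there are no misses, and
$$\tau=\max\{1,\ R/P,\ I,\ J\}.$$

**Theorem 2.** *There is an absolute constant $C$ with the following property. For $w\ge\log_2N$ there is a deterministic exact schedule, DealProbe, that depends only on $N,k,w,p$, maintains a current answer, and satisfies the following for every monotone retriever.*

*(a) Its expected latency is at most $C$ times that of any exact schedule. The optimal expected latency is $\Theta(N/P+\mathbb E\,\tau)$.*

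*(b) Suppose some schedule, exact or not, is correct after $t\ge k/P$ rounds with probability $\theta$. Then for every $\varepsilon\in(0,1)$, with probability at least $\theta-\varepsilon-4^{-w}$, DealProbe's current answer is correct from round $Ct/\varepsilon$ on.*

In both parts the competitor may know the retriever. At $w=20$, the condition on $w$ allows a million candidates. All implied constants below are absolute.

## 3 What Every Schedule Needs

This section holds for all $w\ge2$. Write $\rho\preceq\sigma$ if $\rho$ can be reached from $\sigma$ by undoing inversions, and let $\beta(\sigma)=\#\{\rho:\rho\preceq\sigma\}$. A monotone law gives $\sigma$ probability at most $1/\beta(\sigma)$.

The relation $\preceq$ is the Bruhat order. Put $\sigma[i,j]=\#\{a\le i:\sigma(a)>j\}$. Then $\rho\preceq\sigma$ if and only if $\rho[i,j]\le\sigma[i,j]$ for all $i,j$ [7, Theorem 2.1.5].

**Many misses make a ranking unlikely.**

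**Lemma 3.** *For a permutation $\sigma$ of $n$ candidates, $\beta(\sigma)\ge11^{-n}\prod_x(1+h(x))$.*

*Proof.* Starting at $x=0$, form the interval $(x,x+\ell]$ with $\ell=\max\{1,\lfloor h(x)/2\rfloor\}$, and continue from its right end. Since $h(x)\le n-x$, these intervals partition the candidates. We claim that every $\rho$ mapping each interval to itself satisfies $\rho\preceq\sigma$.

If an endpoint of an interval lies weakly between $i$ and $j$, then $\rho[i,j]=\max\{i-j,0\}$, the least value any permutation can have. Otherwise $x<i,j<x+\ell$ for one interval, which then has $h(x)\ge2\ell$. In that case
$$\rho[i,j]\le i-x\le\ell\le h(x)-(j-x)\le\sigma[x,j]\le\sigma[i,j].$$
This proves the claim, so $\beta(\sigma)\ge\prod\ell!\ge\prod(\ell/e)^\ell$, with products over the intervals.

For $x\le y<x+\ell$ we have $1+h(y)\le h(x)+\ell\le4\ell$. The lemma follows because $4e<11$. ∎

A short, badly ordered stretch may carry little of the total information. The next lemma isolates it.

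**Lemma 4.** *If $\lambda\ge4000$ is an integer and $U(\lambda)>0$, then some $A\subseteq T$ of size $a\ge U(\lambda)$ has $\beta(\pi_A)\ge(\lambda/4000)^{a/3}$.*

*Proof.* Work in $\pi_T$. Choose $d=\lceil U(\lambda)/\lambda\rceil$ boundaries with $h\ge\lambda$, pairwise at least $\lambda$ apart. For each chosen $x$, put into $A$:

- $\lambda$ candidates up to $x$ with places above $x$;
- $\lambda$ candidates after $x$ with places at most $x$;
- the candidates $x+1,\dots,x+\lambda$.

Then $d\lambda\le a\le3d\lambda$. For $0\le j<\lambda$, fact (∗) shows that the boundary of $\pi_A$ just before candidate $x+j+1$ has at least $\lambda-j$ misses. These $d\lambda$ boundaries are distinct. Lemma 3 gives
$$\beta(\pi_A)\ge11^{-3d\lambda}(\lambda!)^d\ge(\lambda/4000)^{d\lambda}\ge(\lambda/4000)^{a/3}.\qquad∎$$

**A round reveals little about a small set.** Let $g(a)=w+P/a$.

**Lemma 5.** *Fix a deterministic schedule, a set $A$ of size $a$, and the places of all other candidates. The replies of the first $t$ rounds take at most $g(a)^{2at}$ values.*

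*Proof.* Fix the replies before some round, and join two candidates if they share a call in that round. The degrees satisfy $\sum_{i\in A}d_i\le Pw$. For each $i\in A$, record how many of its neighbours beat it. The record takes at most
$$\prod_{i\in A}(1+d_i)\le(1+Pw/a)^a\le g(a)^{2a}$$
values, so it suffices to show that it determines the round's replies.

Suppose two rankings have the same record but disagree on some edges. Orient those edges by the first ranking. The resulting graph is acyclic, and each member of $A$ has equal in-degree and out-degree in it. A maximal directed path therefore has both ends outside $A$. The two rankings order these ends oppositely, although their places are fixed. This is a contradiction. ∎

**Proposition 6.** *For every monotone retriever, every schedule and every integer $t\ge k/P$,*
$$\Pr\bigl[\text{correct after $t$ rounds, and }\max\{I,J\}>33t\bigr]\le2^{-t}.$$

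*Proof.* Fix the schedule's random bits and condition on $T$.

For $I$, condition also on the places outside $T$. The law of $\pi_T$ is monotone by Lemma 1, and a correct answer determines $\pi_T$. There are at most $(w!)^{pt}\le w^{tP}$ sequences of replies, so the schedule is correct on at most $w^{tP}$ patterns. If $I>33t$, Lemma 3 gives
$$\beta(\pi_T)\ge11^{-k}w^{33tP}\ge w^{29tP}.$$
This case therefore has probability at most $w^{-28tP}\le4^{-t}/3$.

If $J>33t$, some integer $\lambda$ with $U(\lambda)>0$ exceeds $g(U(\lambda))^{33t}$. The function $g$ is decreasing and $g^{12}\ge4000$. So Lemma 4 gives a set $A\subseteq T$, of some size $a\ge1$, with
$$\beta(\pi_A)\ge g(a)^{(33t-12)a/3}\ge g(a)^{7at}.\tag{1}$$

Fix $A$ and condition on the places outside it. By Lemma 5, the schedule is correct on at most $g(a)^{2at}$ patterns $\pi_A$. By Lemma 1, the probability that it is correct and (1) holds is at most $g(a)^{-5at}$.

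The number of sets $A\subseteq T$ of size $a$ is at most $(ek/a)^a\le(et\,g(a))^a\le g(a)^{3at}$. This case therefore has probability at most $\sum_{a\ge1}4^{-at}\le\frac43\,4^{-t}$. The two cases add up to at most $2^{-t}$. ∎

**Depth must be read.** An adaptive schedule might hope to infer where the top passages lie without reading that deep. Monotonicity prevents this.

**Proposition 7.** *Let $M=tP+k$, and let $D>M$ be an integer. For every monotone retriever and every schedule,*
$$\Pr[\text{correct after $t$ rounds, and }R>D]\le M/(D-M).$$

*Proof.* Fix the random bits. Let $F(\pi)$ be the set of candidates that the schedule reads in $t$ rounds or names in its answer, so $|F(\pi)|\le M$. Take $\pi$ in the event, so that $T(\pi)\subseteq F(\pi)$.

At least $D-M$ candidates $y\le D$ lie outside $F(\pi)$. For each, let $x$ be the first member of $T(\pi)$ after $y$. The pair $y<x$ is an inversion, and undoing it gives a ranking $\pi'$ at least as likely as $\pi$.

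The runs on $\pi$ and $\pi'$ agree until $x$ is first read. If it is never read, they give the same answer, which names $x$. Either way $x\in F(\pi')$. Moreover, $y$ is the last member of $T(\pi')$ before $x$, so $(\pi',x)$ determines $(\pi,y)$. Each $\pi'$ thus arises at most $M$ times. Summing probabilities over the pairs $(\pi,y)$ gives the bound. ∎

## 4 Hands and Blocks

Now let $N\le2^w$. We may assume that $w$ exceeds a large absolute constant, since otherwise $N$ is bounded and we compare all pairs. Let $m$ be the least power of two with $m\ge w^6$.

**Steps and volume.** A *step* sorts any collection of sets of at most $4m$ candidates each. Its *volume* is the sum of their sizes.

**Lemma 8.** *A procedure with $d$ steps and total volume $V$ can be run in $O(d+V/P)$ rounds.*

*Proof.* Columnsort [18] sorts $uc$ items, where $c\mid u$ and $u\ge2(c-1)^2$, in four passes that each sort disjoint sets of at most $u$ items. Smaller inputs are padded with dummies, which need not be sent to the ranker.

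For a power of two $u\ge512$, we can take $c$ to be a power of two with $c\ge u^{1/3}$. Start from the largest power of two $u\le w$ and nest this construction seven times. Since $(w/2)^{(4/3)^7}\ge4m$, a step becomes $4^7$ passes on sets of size at most $w$, each of no greater volume.

In a pass of volume $V'$, merge sets until at most one has size at most $w/2$. This leaves at most $2V'/w+1$ calls, which fit in $2V'/P+2$ rounds. ∎

For $s\ge m$, we can compare every member of a set of size $b$ with every member of a subset of size at most $2s$ in one step of volume $O(bs/m)$. If $b\le4m$, sort the set. Otherwise split both sets into groups of at most $2m$, and sort the union of each pair of groups. The procedures below use only the comparisons they ask for.

**A hand is a sample.** For a set $A$ of size $b$ and an integer $s$ with $m\le s\le b$, put $H=\lfloor b/s\rfloor$. The *$s$-hand* of $A$ consists of its $H$-th, $2H$-th, … members in retriever order. It has at least $s$ and fewer than $2s$ members. It is **fair** if, for every $x$, the place within $A$ of its $x$-th best member differs from $xH$ by at most $bs^{-1/3}$.

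**Lemma 9.** *If $\pi_A$ has a monotone law, the $s$-hand is unfair with probability at most $2Ne^{-w^2/2}$.*

*Proof.* Number $A$ as $1,\dots,b$. Fix $j$, and let $X$ count the members of the hand among the best $j$ of $A$.

In any fixed set, replacing a member by an earlier non-member increases this count stochastically. To see this, exchange the places of the two candidates. This pairs each outcome in which the replacement loses one with an at least as likely outcome in which it gains one, and the other members contribute equally in both.

Replace each $aH$ by an independent uniform member of $((a-1)H,aH]$. The new count stochastically dominates $X$. Given $\pi_A$, it is a sum of fewer than $2s$ independent indicators, with mean at most $j/H$.

In the other direction, drop the last member of the hand and replace every other $aH$ by an independent uniform member of $[aH,(a+1)H)$. This count is dominated by $X$. These intervals omit fewer than $2H$ candidates, so its conditional mean is at least $j/H-2$.

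Hoeffding's inequality [16] now gives
$$\Pr\bigl[|X-j/H|>s^{2/3}\bigr]\le2\exp\bigl(-(s^{2/3}-2)^2/s\bigr)\le2e^{-w^2/2}.$$
Take a union bound over $j$. If no $j$ fails, taking $j$ to be the place of the hand's $x$-th best member shows that the hand is fair. ∎

**Sorting with hands.** The procedure $\mathrm{Sort}(A,s)$, for $s\ge m$, compares all pairs if $b=|A|\le s$. Otherwise it compares all of $A$ with the $s$-hand, and recurses in parallel on the buckets into which these pivots split the other members.

A fair hand leaves buckets of size at most $H+2bs^{-1/3}\le bs^{-1/4}$. With fair hands, Sort therefore uses
$$O(1+\log_sb)\text{ steps and volume }O\bigl((bs/m)(1+\log_sb)\bigr).\tag{2}$$

**Selecting with hands.** The procedure Select finds the best $k$ of $n$ candidates, as a set. If $n\le m^6$, it runs Sort with $s=m$. Otherwise it sorts the $\lceil\sqrt n\,\rceil$-hand by comparing all pairs, and sets $\delta=n^{5/6}$. It then takes two pivots from the hand, omitting either if it does not exist:

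- the $x$-th best, for the largest $x$ with $xH+\delta\le k$;
- the $x$-th best, for the least $x$ with $xH-\delta>k$.

It compares all candidates with the pivots. Unless a pivot has place $k$, it then sorts the bucket containing place $k$, using $s=\lceil n^{1/6}\rceil$.

If the first hand is fair, this bucket lies between the pivots and has size at most $4\delta+2H\le6n^{5/6}$. By (2), Select with fair hands uses $O(1)$ steps and volume $O(n)$. Both Sort and Select are correct whether or not their hands are fair.

**Probing for disorder.** It remains to order the selected set. If $k\le m$, one step does so. Otherwise, renumber the set $1,\dots,k$ in retriever order, and let $h$ and $U$ refer to its pattern.

At each *scale* $L=m,2m,4m,\dots$ up to $k$, *cell* $a$ consists of the candidates in $((a-1)L,aL]$. A cell is *full* if it has $L$ members. Sort the $m$-hand of each full cell, and call its $(m/2)$-th best member the cell's pivot. This has volume at most $2k$.

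At every scale, compare each member of cell $a$ with the pivots of cells $a\pm2$, $a\pm3$ and $a\pm4$, where these exist. There are at most $w$ scales, so the members of a cell of scale $m$ share at most $6w$ pivots. This is therefore one step of volume $O(k)$.

A candidate is *flagged* at scale $L$ if it forms an inversion with a pivot it is compared with at that scale. Its *radius* $r_i$ is $8L$ for the largest such $L$, and $4m$ if it is never flagged. For a boundary $x$, let
$$v(x)=\#\{i:|i-x|\le r_i\}.$$

**Lemma 10.** *(a) Every inversion $i<j$ has $j-i\le\max\{r_i,r_j\}$.*

*(b) If the cells' hands are fair, then $\#\{x:v(x)\ge10m\lambda\}\le19\,U(\lambda)$ for all real $\lambda\ge1$.*

*Proof.* (a) If the cell indices of $i$ and $j$ differ by at most 3 at scale $m$, then $j-i<4m$. Otherwise take the largest scale $L$ at which they differ by at least 4. There they differ by at most 7, so $j-i<8L$. Some full cell between them is 2 to 4 cells from each, and its pivot forms an inversion with $i$ or with $j$. That candidate has radius at least $8L$.

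(b) Suppose $v(x)\ge10m\lambda$. Unflagged candidates contribute at most $9m$. So at some scale $L$, at least $m\lambda/w$ flagged candidates lie within $8L$ of $x$. They occupy at most 17 cells, each compared with at most six pivots. Hence at least $m\lambda/(102w)\ge4\lambda$ of them lie in one cell and form inversions with one pivot. In particular $L\ge4\lambda$.

Say that this pivot comes after them; the other case is symmetric. By fairness, at least $L/4\ge\lambda$ members of the pivot's cell are at least as good as the pivot, and so better than all these flagged candidates. Let $Q$ be the cell next to the flagged candidates' cell, on the side of the pivot. It is full and lies strictly between the two cells. By (∗), $h(y)\ge\lambda$ for every $y\in Q$. Also, $x$ is within $9|Q|$ of $Q$.

Full cells are nested or disjoint. So the maximal full cells contained in $\{y:h(y)\ge\lambda\}$ have total size at most $U(\lambda)$. Every such $x$ is within $9|Q|$ of one of these cells $Q$, and each $Q$ accounts for at most $19|Q|$ values of $x$. ∎

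**Blocks.** We now split the list at boundaries where $v$ is small. Mark $0$ and $k$. Go through the other boundaries in increasing order of $v$, and mark $x$ if every boundary already marked is at distance at least $v(x)^2$. Consecutive marked boundaries delimit the *blocks*.

A *visitor* of a block $B$ is a candidate outside $B$ that is counted by $v$ at an end of $B$ other than $0$ or $k$. Let $S(b)$ be the total size of the blocks of size at least $b$.

**Lemma 11.** *A block $B$ has at most $2\sqrt{|B|}$ visitors. If the cells' hands are fair, then $S(b)\le76\,U(b^{1/4})$ for all $b\ge m^5$.*

*Proof.* Boundaries are marked in increasing order of $v$. Hence every end $x\notin\{0,k\}$ of $B$ has $v(x)^2\le|B|$, which gives the first claim.

Let $|B|\ge b\ge m^5$. At least $|B|/4$ boundaries inside $B$ are at distance at least $|B|/4$ from both ends. None of them was marked, so each has $v(x)>\sqrt b/2\ge10m\,b^{1/4}$. Apply Lemma 10(b). ∎

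### 4.1 DealProbe

For $t=1,2,4,\dots$, DealProbe makes the following *attempt* on the first $n=\min\{N,tP\}$ candidates, skipping it if $n<k$.

1. Select the best $k$. If $k\le m$, sort them and finish the attempt.
2. Probe them and form the blocks.
3. Sort all blocks in parallel, using $s_B=\max\{m,\lceil|B|^{1/(5t)}\rceil\}$ for block $B$.
4. Locate every visitor of each block $B$ in its sorted order. First compare it with every $\lceil\sqrt{|B|}\,\rceil$-th member, then with the members of the gap it falls in.

An attempt is abandoned after $C_0t$ rounds, for a large constant $C_0$. The current answer is that of the last completed attempt. DealProbe halts when an attempt with $n=N$ completes. If $t$ reaches $N^2$ first, it compares all pairs and halts.

**Proposition 12.** *DealProbe is exact and always halts in $O(N^2)$ rounds. Under a monotone retriever, with probability at least $1-4^{-w}$, its answer is correct from round $O(\tau)$ on and it halts by round $O(\tau+N/P)$.*

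*Proof.* *Correctness.* Consider selected candidates $i<j$. If they share a block, stage 3 orders them. If $j-i>\max\{r_i,r_j\}$, then $i$ is better by Lemma 10(a). Otherwise one of them is a visitor of the other's block, and stage 4 orders them. So every completed attempt returns the exact top $k$ of its prefix. The $O(N^2)$ bound follows from the cutoffs.

*Fairness.* Consider all attempts with $t<N^2$, run without cutoffs. The blocks depend on the ranking, so for each attempt we require fair hands in Sort on *every* interval $B$ of the selected set, with parameter $s_B$. We also require fair hands in Select and in the probe. For each ranking this involves $O(N^4)$ hands.

The event that one of these procedures deals a hand from a given set $A$ is unchanged when $A$ permutes its places. This is clear for a prefix, and for a fixed interval of the selected set. For a bucket, it holds because the bucket contains no earlier pivot and all its members lie on the same side of each. By Lemmas 1 and 9, the expected number of unfair hands is $O(N^5e^{-w^2/2})\le4^{-w}$. Assume from now on that there are none.

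*Cost.* We show that every attempt with $t\ge\tau$ uses $O(t)$ steps and volume $O(tP)$. Its prefix contains $T$, so the selected set is $T$ and $k\le tP$. Stages 1 and 2 use $O(1)$ steps and volume $O(tP)$. So does stage 4, since a block $B$ has at most $2\sqrt{|B|}$ visitors and each costs volume $O(\sqrt{|B|})$.

By (2), stage 3 uses $O(t)$ steps. By (2) and Lemma 11, the blocks with $s_B=m$ have volume of order
$$\sum_B|B|\bigl(1+\log_m|B|\bigr)\le6k+\sum_{j\ge5}S(m^j)\le6k+304\sum_x\log_m\bigl(1+h(x)\bigr).$$
This is $O(tP)$ because $I\le t$.

The other blocks have $|B|>m^{5t}$. Group them by $\lfloor\log_2|B|\rfloor$ into at most $w$ classes. In one class, let $b$ be the least size and put $u=U(b^{1/4})$. The class has total size at most $76u$, so $u>0$. Since $J\le t$,
$$2w\le m<b^{1/(5t)}\le b^{1/(4t)}\le w+P/u.$$
Hence $b^{1/(5t)}\le2P/u$, and $s_B=O(P/u)$ throughout the class. By (2), the class has volume $O\bigl(t\,u\,(P/u)/m\bigr)=O(tP/m)$. Summing over the classes gives $O(tP)$.

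By Lemma 8, every attempt with $t\ge\tau$ thus completes, provided $C_0$ is large enough. The attempts up to $t$ take at most $2C_0t$ rounds. Apply this to the least power of two with $t\ge\tau$, and to the least with $t\ge\max\{\tau,N/P\}$. ∎

## 5 Results

**Proof of Theorem 2.** (a) Since $4^{-w}N^2\le1$, Proposition 12 bounds DealProbe's expected latency by $O(N/P+\mathbb E\,\tau)$.

Let $\Lambda$ be the latency of any exact schedule. It must read every candidate, because an unread one could be either the best or the worst. So $\Lambda\ge\max\{1,N/P\}\ge R/P$. For every integer $t\ge1$,
$$\Pr[\max\{I,J\}>33t]\le\Pr[\Lambda>t]+2^{-t}.$$
For $t\ge k/P$ this follows from Proposition 6, and for smaller $t$ we have $\Lambda>t$ surely. Summing over $t$ gives $\mathbb E\max\{I,J\}\le33(\mathbb E\Lambda+2)$. Therefore $N/P+\mathbb E\,\tau=O(\mathbb E\Lambda)$.

(b) Let the competitor keep its answer after round $t$. Apply Proposition 6 with $t+\lceil\log_2(1/\varepsilon)\rceil\le2t/\varepsilon$ rounds, and Proposition 7 with $t$ rounds and $D=\lceil6tP/\varepsilon\rceil$. Each excludes an event of probability at most $\varepsilon/2$. So $\tau\le66t/\varepsilon$ with probability at least $\theta-\varepsilon$, and Proposition 12 completes the proof. ∎

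**The top ten.** If $k\le w$, then $I,J\le1$ and $\tau=\max\{1,R/P\}$. For short answers, depth is therefore the only feature of a monotone retriever that matters at this precision. DealProbe reaches the correct answer in $O(1+R/P)$ rounds with high probability, without knowing $R$. With $p\ge N/w$, it certifies the answer in $O(1)$ expected rounds.

**The worst case.** An uninformative retriever gives the round complexity of the horse-race problem of [2].

**Corollary 13.** *For $w\ge\log_2N$, the least worst-case expected latency of a randomized exact schedule is*
$$\Theta\!\left(1+\frac{N+k\log_wk}{pw}+\frac{\log k}{\log(w+pw/k)}\right).$$

*Proof.* By shuffling the input, this equals the optimum for the uniform retriever. The bounds $h<k$ and $U\le k$ give the upper bound.

For the lower bound we may take $k$ large. At $x=\lfloor k/2\rfloor$ we have $\mathbb E\,h(x)\ge k/5$ and $h(x)\le k/2$. So $h(x)\ge k/10$ with probability at least $1/5$, and then $U(k/20)\ge k/20$. Substitute this into $I$ and $J$, and apply Theorem 2(a). ∎

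At $p=1$, this has the form that [2] conjectures for its greedy schedule, although we prove nothing about that particular schedule. At $p=1$ and $k=N$, it agrees with the sorting bound of Beigel and Gill [6].

**Information does not determine latency.** With one comparison at a time, sorting under a known prior costs its entropy plus a linear term [21]. Rounds behave differently. Take $k=N$, $w=\lceil\log_2N\rceil$ and $p=\lceil N/w\rceil$. Let the retriever be perfect except that its first $\lfloor N/w\rfloor$ candidates are in uniformly random order. Then $N/P\le1$ and $I\le1$. Yet the computation in Corollary 13 gives $\mathbb EJ=\Theta(\log N/\log\log N)$, and every exact schedule needs that many rounds in expectation.

**The assumptions.** Some restriction on the retriever is necessary. Take $k=N\ge w$ and $p=1$. If the retriever is concentrated on one arbitrary ranking, a fitted schedule verifies that ranking in $O(N/w)$ calls. By Corollary 13, any single schedule needs a factor $\Omega(\log_wN)$ more on some such retriever.

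Small windows cost little. If $2\le w<\log_2N$, define $m$ from $\lceil\log_2N\rceil$ instead of $w$. In Lemma 8, use the network of [3], which sorts $b$ items in $O(\log b)$ passes of disjoint pairs. The same proofs then give the comparisons in Theorem 2 with $O(\log\log N)$ in place of $C$. This covers pairwise reranking.

## 6 Conclusion

For a consistent ranker and windows of at least logarithmic size, we determined the optimal reranking latency of every monotone retriever up to a constant factor. One deterministic schedule attains it for all of them. Fitting a schedule to the retriever, or giving it a random seed, can therefore gain at most a constant factor.

Our constant is very large, so the result concerns how latency scales. We do not claim that DealProbe is faster than DealRank on a hundred candidates. Practical constants, inconsistent rankers, and the $\log\log N$ factor for very small windows remain open.
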